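\documentclass[english]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\pout}{p_{\mathsf{out}}}
\newcommand{\kcov}{k_{\mathsf{cov}}}
\newcommand{\cost}{\mathsf{cost}_{\varepsilon}}
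\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hk}{\widehat{k}}
\newcommand{\hx}{\widehat{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Diffusion samplers adapt to unknown low dimensionality\\ down to $\sqrt d$, and no further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoising diffusion probabilistic model (DDPM) samples a distribution of intrinsic dimension $k$ in $\R^d$ in about $k$ steps, and is therefore said to adapt optimally to unknown low dimensionality. The number of steps, however, has to be chosen with knowledge of $k$. We determine the cost of sampling without this knowledge. Consider samplers that are accurate on all bounded distributions and tolerate $L^2$ score error as the DDPM does. Up to logarithmic factors, their optimal number of score evaluations is $k+\sqrt d$. The lower bound holds on every individual distribution, including a point mass, even when the scores supplied happen to be exact. A DDPM that sets its own step sizes from a confidence ball attains this dependence on $k$ and $d$. More generally, if the squared score error may be amplified by a factor $\Gamma\le(k+\sqrt d)^{1/2}$, the optimal cost at high accuracy is $\widetilde\Theta((k+\sqrt d)/\Gamma)$ on every distribution. Adaptation is thus free when $k\gtrsim\sqrt d$ and impossible below this threshold.
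\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model generates a sample by evaluating a learned score function many times, and the number of evaluations determines its cost. For the denoising diffusion probabilistic model (DDPM) of \citet{ho}, a number nearly linear in the ambient dimension $d$ suffices under minimal assumptions \citep{chen23,benton}. Real data are believed to be much simpler than $d$ suggests. For example, \citet{pope} estimate the intrinsic dimension of ImageNet at a few dozen.

\citet{liyan} and \citet{azangulov} showed that the DDPM benefits from such structure. \citet{huang} and \citet{potaptchik} then proved that $\widetilde O(k/\eps^2)$ steps give KL error $O(\eps^2+\esc^2)$ on data of intrinsic dimension $k$, where $\esc$ is the $L^2$ score error. Neither the number of steps nor the sensitivity to score error grows polynomially with $d$. Since the update rule does not involve $k$, \citet{huang} describe the DDPM as optimally adaptive to unknown low dimensionality.

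Two questions remain. First, the number of steps does involve $k$. The same is true of the faster samplers of \citet{ccdr,ccclwz}, whose parameters are set from a bound on the intrinsic dimension. A user who holds only the score network must either guess $k$ or pay for $d$. \emph{Is there one sampler that is accurate on all data and takes about $k$ steps whenever the data have intrinsic dimension $k$?} Second, the evidence for optimality comes from specially constructed examples. \emph{Is the intrinsic dimension the right measure of cost for the distribution at hand?}

\paragraph{Main contributions.}
We answer both questions. Call a sampler \emph{honest} if its squared Hellinger error is at most $\eps^2+\Gamma\esc^2$ for every bounded target and every score estimate. The DDPM has amplification factor $\Gamma=O(1)$, while accelerated samplers accept a larger $\Gamma$ in exchange for speed.
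\begin{itemize}
\item \emph{Full adaptation is impossible.} Every honest sampler makes $\Omega(\sqrt d/\Gamma)$ score queries on every distribution, even a point mass (Theorem~\ref{thm:every}). Hence either its cost on the simplest data or its sensitivity to score error is polynomial in $d$. The obstruction persists for total variation error $1/10$ and for scores that are accurate at each noise level separately (Theorem~\ref{thm:tv}).

\item \emph{The intrinsic dimension is a lower bound on every instance.} At high accuracy, every honest sampler makes $\widetilde\Omega(k/\Gamma)$ queries on every distribution of intrinsic dimension $k$, even if it is told the support (Theorem~\ref{thm:every}). For every compact set, the metric entropy is a lower bound on the worst-case cost over distributions on that set (Corollary~\ref{cor:support}).

\item \emph{Both bounds are attained without knowing $k$.} A DDPM that chooses its own step sizes achieves KL error $\eps^2+\esc^2/2$ in $\widetilde O((k+\sqrt d)/\eps^2)$ steps (Theorem~\ref{thm:ddpm}). Combining the same device with the sampler of \citet{ccclwz} gives a sampler that is optimal on every instance, up to logarithms, for $\Gamma\le(k+\sqrt d)^{1/2}$ (Corollary~\ref{cor:main}).
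\end{itemize}
For $224\times224$ color images, $\sqrt d\approx388$. The estimates of \citet{pope} therefore lie on the side of the threshold where adaptation fails, if logarithmic factors are ignored.

\paragraph{The closest earlier work.}
\citet{xunprice} proved that $\widetilde\Omega(\sqrt d)$ queries are needed in the worst case, by hiding a random codebook behind an inexact oracle. \citet{ccclwz} established the worst-case trade-off $\widetilde\Theta(\sqrt d+d/\Gamma)$; see also the contemporaneous preprint \citep{accuracy}. Those lower bounds come from distributions of intrinsic dimension about $d$. Our term $\sqrt d$ has a different origin and is present when $k=0$. It is the sampling counterpart of a classical fact in statistics: an honest confidence ball for a Gaussian mean in $\R^d$ has squared radius at least of order $\sqrt d$, however simple the mean is \citep{li89,baraud,robins}. Section~\ref{sec:lower} gives a detailed comparison.

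\paragraph{Notation.}
The symbols $c,C$ denote positive universal constants, and $\lesssim$, $O(\cdot)$, $\Omega(\cdot)$ hide such constants. A tilde also hides logarithmic factors. The norm is Euclidean, $B_R$ is the closed ball of radius $R$ about the origin, and $\cP(\X)$ is the set of distributions supported on $\X$. We write $\Hel^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$, so that $\TV\le\Hel$ and $\Hel^2\le\min\{2\TV,\KL\}$. Mutual information is denoted by $\MI$. Throughout, $R\ge2\sqrt d$, $0<\eps\le1/2$ and $\Gamma\ge1$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The forward process.}
We index time by the signal-to-noise ratio $\lambda$, as in \citet{montanari}. For a compactly supported distribution $p$, let $P_p$ be the law of
\[
Y_\lambda=\lambda X+\mathsf{B}_\lambda,\qquad 0\le\lambda\le2,
\]
where $X\sim p$ and $\mathsf B$ is an independent standard Brownian motion in $\R^d$. We write $\E_p$ for the corresponding expectation and $\mu^p_\lambda(y)=\E[X\mid Y_\lambda=y]$ for the posterior mean. Lengths are measured in units of the noise left at the early stopping time. The goal is then to sample from
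\[
q_p\coloneqq\mathrm{Law}(Y_1)=p*\N(0,I_d).
\]

\paragraph{The DDPM sampler.}
By Tweedie's formula, a score estimate is equivalent to an estimate $\hmu_\lambda$ of $\mu^p_\lambda$. Given a grid $s_0<s_1<\cdots$, the DDPM iterates
\begin{equation}\label{eq:ddpm}
y\;\leftarrow\;y+(s_{i+1}-s_i)\,\hmu_{s_i}(y)+\sqrt{s_{i+1}-s_i}\;Z_i,\qquad Z_i\sim\N(0,I_d).
\end{equation}
This is the update of \citet{ho} in different coordinates. The Ornstein--Uhlenbeck process $X_t$ corresponds to $\lambda=e^{-2t}/(1-e^{-2t})$ and $Y_\lambda=e^{-t}X_t/(1-e^{-2t})$; see \citet[Appendix~A]{huang}.

\paragraph{Likelihood ratios.}
Put
\[
f_x(\lambda,y)=\exp\big(\langle x,y\rangle-\lambda\|x\|^2/2\big),\qquad f_p=\int f_x\,p(\dd x).
\]
Then $f_p(\lambda,Y_\lambda)$ is the density of $P_p$ with respect to Wiener measure on $[0,\lambda]$, and $\mu^p=\nabla\log f_p$. All gradients are taken in $y$. We use the following standard facts from filtering theory \citep[Chapter~7]{liptser}. Under $P_p$, the process $\mu^p_\lambda(Y_\lambda)$ is a martingale, and $\dd Y_\lambda=\mu^p_\lambda(Y_\lambda)\dd\lambda+\dd W_\lambda$ for a Brownian motion $W$. For any other compactly supported $\pi$, the ratio $f_\pi/f_p$ evaluated at $(\lambda,Y_\lambda)$ is a $P_p$-martingale, and
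\begin{equation}\label{eq:lr}
\dd(f_\pi/f_p)=\langle\nabla(f_\pi/f_p),\dd W_\lambda\rangle,\qquad
\KL(P_\pi\,\|\,P_p)=\frac12\int_0^2\E_\pi\|\mu^\pi_\lambda-\mu^p_\lambda\|^2\,\dd\lambda .
\end{equation}
We omit the argument $Y_\lambda$ when it is clear. The \emph{information density} of $p$ is
\[
\imath_p(x,y)=\log\frac{f_x(1,y)}{f_p(1,y)},
\]
the log-density of $\N(x,I_d)$ with respect to $q_p$ at $y$.

\section{DDPM with a self-certified schedule}\label{sec:alg}

The DDPM needs small steps when the posterior of $X$ is spread out. One could try to detect this from how fast $\hmu$ moves along the path, but our lower bound shows that a motionless $\hmu$ can conceal a posterior with large spread. We instead build a confidence ball for $X$ whose coverage does not depend on the accuracy of $\hmu$.

Set $L=\lceil\log_2(2R^2/\eps^2)\rceil$ and $\lambda_j=2^{j-L}$. All values of $\hmu$ are projected onto $B_R$, which cannot increase their error. Draw $y_0\sim\N(0,\lambda_0I_d)$. For $j=0,\dots,L-1$, perform the following two operations with $\lambda=\lambda_j$ and $y=y_j$, and finally output $y_L$.
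\begin{itemize}
\item \emph{Certification.} Draw $\lambda'$ uniformly from $[\lambda/4,\lambda/2]$ and $Z\sim\N(0,I_d)$. With one query, compute
\begin{equation}\label{eq:cert}
\begin{gathered}
y'=\frac{\lambda'}{\lambda}y+\sqrt{\lambda'(1-\lambda'/\lambda)}\,Z,\qquad \hx=\hmu_{\lambda'}(y'),\\
T=\frac{\|y-y'-(\lambda-\lambda')\hx\|^2}{\lambda-\lambda'},\qquad \hk=(T-d)_++\sqrt d .
\end{gathered}
\end{equation}
\item \emph{Denoising.} Let $n=\lceil84L\hk/\eps^2\rceil$ and draw $U$ uniformly from $[0,1]$. Take
\[
s_0=\lambda,\qquad s_i=\lambda+(i-1+U)\lambda/n\quad(1\le i\le n),\qquad s_{n+1}=2\lambda .
\]
Run \eqref{eq:ddpm} on this grid from $y$, using $\hx$ in place of $\hmu_{s_0}(y)$ in the first step. Call the result $y_{j+1}$.
\end{itemize}
Certification splits one Gaussian observation into two independent ones, as in data fission \citep{leiner}. One part gives a center and the other measures its error, as in \citet{robins}. The next lemma, proved in Appendix~\ref{app:cert}, records what this achieves.

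\begin{lemma}\label{lem:cert}
Apply \eqref{eq:cert} to $y=Y_\lambda$. For every $\hmu$ and every $t\ge2$,
\[
\P\big(\lambda\|X-\hx\|^2>2t\,\hk\big)\le e^{-t/40},\qquad
\E\,\frac{\lambda\|X-\hx\|^2}{\hk}\le84,\qquad
\E\,\hk\le6\int_{\lambda/4}^{\lambda/2}\E_p\|X-\hmu_s\|^2\,\dd s+4\sqrt d .
\]
\end{lemma}

\section{Main results}

\subsection{Assumptions and key quantities}

\subsubsection{Low dimensionality of the target distribution}

\begin{definition}[Intrinsic dimension]
The local dimension of $p$ at $x$ is $k_p(x)=\KL(\N(x,I_d)\,\|\,q_p)$. The intrinsic dimension of $p$ is $k=k(p)=\E\,k_p(X)=\MI(X;Y_1)$. For a compact set $\X$ with covering numbers $N^{\mathsf{cover}}(\X,r)$, let
\[
\kcov(\X)=\inf_{r>0}\big\{\log N^{\mathsf{cover}}(\X,r)+r^2\big\}.
\]
\end{definition}
The index $\kcov$ is the form of metric entropy used by \citet{ccdr}. Under the assumptions of \citet{huang}, it is at most their intrinsic dimension times a logarithmic factor. Conditioning on the covering ball that contains $X$ gives $k(p)\le\kcov(\mathrm{supp}\,p)$. A result about individual distributions has to depend on more than the support, which is why we use $k(p)$, as do \citet{aghapour}. The I-MMSE identity \citep{guo} states that
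\begin{equation}\label{eq:immse}
\int_0^1\E_p\|X-\mu^p_\lambda\|^2\,\dd\lambda=2k .
\end{equation}

\subsubsection{Score estimation errors}

An \emph{oracle} is a measurable map $(\lambda,y)\mapsto\hmu_\lambda(y)$ on $(0,2]\times\R^d$. Its error for the target $p$ is
\[
\esc^2=\int_0^2\E_p\|\hmu_\lambda(Y_\lambda)-\mu^p_\lambda(Y_\lambda)\|^2\,\dd\lambda .
\]
In Ornstein--Uhlenbeck time this equals $2\int\E\|\widehat s_t-s_t\|^2\dd t$, the continuous form of Assumption~3 of \citet{huang}. Among our samplers, only that of Theorem~\ref{thm:fast} makes queries with $\lambda>1$.

\subsubsection{Honest samplers and their cost}

A \emph{sampler} is a randomized algorithm with unlimited computation. It evaluates the oracle at a random number $N$ of adaptively chosen pairs $(\lambda,y)$ and returns a vector, whose law we call $\pout$.

\begin{definition}[Honesty]
A sampler is $(\eps,\Gamma)$-honest over a compact set $\X$ if, for every $p\in\cP(\X)$ and every oracle,
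\[
\Hel^2(q_p,\pout)\le\eps^2+\Gamma\esc^2 .
\]
\end{definition}
A guarantee of this form in KL divergence implies honesty. Honesty over $B_R$ expresses that nothing is known about the dimension of the data.

\begin{definition}[Cost]
Run the sampler $\A$ with the exact oracle $\mu^p$. Then $\cost(\A,p)$ is the infimum of $\E[N\one_\cE]$ over events $\cE$ of probability at least $1-4\eps^2$.
\end{definition}
The event $\cE$ discards runs whose total probability is comparable to the permitted error. Since $\cost(\A,p)\le\E N$, our lower bounds also apply to the expected number of queries.

\subsection{Convergence guarantees without knowledge of the dimension}

\begin{theorem}\label{thm:ddpm}
For every $p\in\cP(B_R)$ and every oracle, the sampler of Section~\ref{sec:alg} satisfies
\[
\KL(q_p\,\|\,\pout)\le\eps^2+\tfrac12\esc^2 .
\]
Moreover, there is an event $\cE$ of probability at least $1-4\eps^2-2\esc^2$ such that
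\[
\E[N\one_\cE]\lesssim\frac{L\,(k+L\sqrt d)}{\eps^2}.
\]
\end{theorem}

The certificate can also supply the dimension parameter of a faster sampler. The next theorem uses the main result of \citet{ccclwz} as a black box. Theorem~\ref{thm:ddpm} and the lower bounds do not depend on that result.

\begin{theorem}\label{thm:fast}
Let $\ell=\log(R\Gamma/\eps)$. There is a sampler, depending only on $(d,R,\eps,\Gamma)$, that is $(\eps,C\ell^7\Gamma)$-honest over $B_R$ and never makes more than $O(\ell^8d)$ queries. For every $p\in\cP(B_R)$ and every oracle, there is an event $\cE$ of probability at least $1-4(\eps^2+C\ell^7\Gamma\esc^2)$ such that
\[
\E[N\one_\cE]\lesssim\ell^9\Big(\sqrt{k+\sqrt d}+\frac{k+\sqrt d}{\Gamma}\Big).
\]
\end{theorem}
Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Lower bounds on every distribution}\label{sec:lower}

Our central result says that an honest sampler, when run on $p$, pays for the dimension of every distribution that resembles $p$ after noise is added.

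\begin{theorem}\label{thm:main}
Let $\A$ be $(\eps,\Gamma)$-honest over a compact set $\X$, and let $p,g\in\cP(\X)$. Suppose that $\chi$ and $K$ satisfy
\[
1+\chi^2(P_g\,\|\,P_p)\le\chi
\qquad\text{and}\qquad
\P_{X\sim g,\;Z\sim\N(0,I_d)}\big(\imath_g(X,X+Z)\ge K\big)\ge\tfrac12 .
\]
Let $c_0=2^{-18}$. If $\eps^2\le c_0/(\Gamma\chi)$, then
\[
\cost(\A,p)\ge\frac{c_0K}{\Gamma\chi}-1 .
\]
\end{theorem}
The proof is in Section~\ref{sec:analysis}. The sampler may be designed with $p$ in mind, and the oracle it receives is exact. It spends queries because it must rule out other targets for which this oracle would be nearly accurate. The role of the $\chi^2$ divergence resembles that in the constrained risk inequality of \citet{brownlow}.

Taking $g$ to be a slightly blurred copy of $p$, or a restriction of $p$, gives the two terms of the optimal rate.

\begin{theorem}\label{thm:every}
Let $p\in\cP(B_{R/2})$ be arbitrary.
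\begin{enumerate}
\item[(a)] If $\A$ is $(\eps,\Gamma)$-honest over $B_R$ and $\eps^2\le c/\Gamma$, then $\cost(\A,p)\ge c\sqrt d/\Gamma-1$.
\item[(b)] Let $\A$ be $(\eps,\Gamma)$-honest over $\mathrm{supp}\,p$. Let $t>0$ and $\beta=\P(k_p(X)\ge t)$. If $\eps^2\le c\beta/\Gamma$, then $\cost(\A,p)\ge c\beta t/\Gamma-2$.
\item[(c)] If $\A$ is $(\eps,\Gamma)$-honest over $\mathrm{supp}\,p$ and $\eps^2\le c/(\Gamma R^2)$, then $\cost(\A,p)\ge c\,k/(\Gamma\log R)-3$.
\end{enumerate}
\end{theorem}
Fix a small constant $\eps$ and take $\Gamma=1$. By parts (a) and (b), the DDPM of Theorem~\ref{thm:ddpm} is within a factor $O(L^2)$ of the best honest sampler on every $p$ whose local dimension is $\Omega(k)$ with probability at least $1/2$. At inverse-polynomial accuracy no condition of this kind is needed.

\begin{corollary}[The optimal cost of adaptation]\label{cor:main}
Let $\ell=\log(R\Gamma/\eps)$, and suppose that $\Gamma\ge C\ell^7$ and $\eps^2\le c/(\Gamma R^2)$. For every $p\in\cP(B_{R/2})$ with $k+\sqrt d\ge\Gamma^2$,
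\[
1+\inf_{\A}\cost(\A,p)=\widetilde\Theta\Big(\frac{k+\sqrt d}{\Gamma}\Big),
\]
where the infimum is over samplers that are $(\eps,\Gamma)$-honest over $B_R$, and $\widetilde\Theta$ hides powers of $\ell$. One sampler attains this rate for all such $p$ simultaneously. The same holds with $\E N$ in place of $\cost$.
\end{corollary}
The condition $k+\sqrt d\ge\Gamma^2$ is automatic when $\Gamma\le d^{1/4}$. Theorem~\ref{thm:main} also shows that metric entropy is the right parameter when the support is known.

\begin{corollary}\label{cor:support}
Let $\X$ be any compact set. There is a $p\in\cP(\X)$ such that every sampler that is $(\eps,\Gamma)$-honest over $\X$, with $\eps^2\le c/\Gamma$, has $\cost(\A,p)\ge c\,\kcov(\X)/\Gamma-2$.
\end{corollary}
In particular, linear dependence on the metric entropy cannot be improved at $\Gamma=O(1)$ for any of the structures treated by \citet{huang}, such as subspaces, manifolds and sparse vectors. For $\Gamma\le\sqrt{\kcov}$, the bound matches the upper bound of \citet{ccclwz} up to logarithms.

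The failure of adaptation does not depend on using the Hellinger distance or an integrated score error.

\begin{theorem}\label{thm:tv}
Let $0<\zeta\le1$ and $32\le K\le\zeta^2\sqrt d/80$. Suppose that a sampler achieves $\TV(q_\pi,\pout)\le1/10$ whenever $\pi$ is supported on at most $e^K$ points of $B_{2\sqrt K}$ and $\sup_{\lambda\le2}\E_\pi\|\hmu_\lambda-\mu^\pi_\lambda\|^2\le\zeta^2$. Then, on the point mass at the origin with its exact oracle, it makes $\E N\ge c\,\zeta^2K-1$ queries.
\end{theorem}
So for constant $\zeta$ and $K\lesssim\sqrt d$, a sampler that handles metric entropy $K$ pays order $K$ even on the easiest input. Theorems~\ref{thm:every} and~\ref{thm:tv} and the corollaries are proved in Appendix~\ref{app:lower}.

\paragraph{Comparison with \citet{xunprice} and \citet{ccclwz}.}
We take from \citet{xunprice} the use of a random codebook and of an oracle that usually answers as if the codebook were absent. Splitting the mass across codebooks of many sizes, with a cutoff on each codeword's likelihood ratio, is due to \citet{ccclwz} and to the concurrent work of Wang and Zhang that they describe. Those lower bounds are stated in terms of $d$ and use specific ensembles.

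Our new ingredient is Lemma~\ref{lem:energy}. It bounds the error of such an oracle for an arbitrary pair $(p,g)$ using only their $\chi^2$ divergence, with no product structure or concentration of measure. This gives lower bounds on every instance. It also lets the codebook have much higher dimension than $p$, which is the source of the term $\sqrt d$. On the algorithmic side, we remove the dimension input of \citet{ccclwz} at the smallest possible cost in the range of Corollary~\ref{cor:main}.

\section{Main analysis (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

We may assume $K\ge2$, since otherwise the claim is trivial. Set
\[
J=\lfloor K/2\rfloor\ge K/4,\qquad w=\frac{1}{1152\,\Gamma\chi}.
\]
Then $J2^J<e^K$, and the hypothesis on $\eps$ gives $4\eps^2\le w/16$.

For each $j=1,\dots,J$, draw $2^j$ points independently from $g$ and give each of them weight $1/(J2^j)$. List all the points as $(x_i)$ and their weights as $(b_i)$, so that $\sum_ib_i=1$. Write $\cC$ for this random codebook. The alternative target is
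\[
\pi=(1-w)\,p+w\sum_ib_i\delta_{x_i}\in\cP(\X).
\]
Define the following functions of $(\lambda,y)$:
\[
\Lambda=\frac{f_g}{f_p},\qquad v_i=\frac{b_if_{x_i}}{f_g},\qquad u_i=\Lambda v_i=\frac{b_if_{x_i}}{f_p}.
\]
The oracle reveals $\pi$ only where a single codeword stands out:
\begin{equation}\label{eq:oracle}
\cH=\Big\{(\lambda,y):\max_iv_i(\lambda,y)>1\Big\},\qquad
\hmu=\begin{cases}\mu^\pi&\text{on }\cH,\\ \mu^p&\text{off }\cH.\end{cases}
\end{equation}
Let $\cH_1=\{y:(1,y)\in\cH\}$. We show that $\cH$ is hard to find, that $q_\pi$ puts mass on $\cH_1$, and that $\hmu$ is nevertheless accurate for $\pi$.

\paragraph{Step 1: Bounding the chance that a query is informative.}
Fix any $(\lambda,y)$. The powers $2^j$ below a number $a$ sum to at most $2a$. Hence a union bound gives
\begin{equation}\label{eq:hit}
\P_\cC\big((\lambda,y)\in\cH\big)\le\int\sum_{j=1}^J2^j\,\one\Big\{2^j<\frac{f_x}{Jf_g}\Big\}\,g(\dd x)
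\le\frac2J\int\frac{f_x}{f_g}\,g(\dd x)=\frac2J .
\end{equation}
Run $\A$ twice with the same internal randomness, once with $\mu^p$ and once with $\hmu$. The first run is independent of $\cC$. Let $N$ be its number of queries, and let $\cE$ be any event for this run with probability at least $1-4\eps^2$.

The runs agree unless a query of the first run lies in $\cH$. So the second run can output a point of $\cH_1$ only if one of $N+1$ pairs determined by the first run lies in $\cH$. Writing $\pout$ for the output law of the second run given $\cC$, we obtain
\begin{equation}\label{eq:tau}
\E_\cC\,\pout(\cH_1)\le\tau\coloneqq\frac w{16}+\frac2J\big(\E[N\one_\cE]+1\big).
\end{equation}

\paragraph{Step 2: Bounding the target mass of $\cH_1$ from below.}
If $\imath_g(x_i,y)\ge K$, then $v_i(1,y)\ge e^K/(J2^J)>1$, and so $y\in\cH_1$. Since each $x_i$ has law $g$,
\begin{equation}\label{eq:mass}
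\E_\cC\,q_\pi(\cH_1)\ge w\sum_ib_i\,\P\big(\imath_g(x_i,x_i+Z)\ge K\big)\ge\frac w2 .
\end{equation}

\paragraph{Step 3: Bounding the score error of the oracle.}
This is the main step. The oracle hides mass of order $w$, yet its squared error is only of order $w^2$.

\begin{lemma}\label{lem:energy}
The error of the oracle \eqref{eq:oracle} for the target $\pi$ satisfies $\E_\cC\,\esc^2\le72\,\chi w^2$.
\end{lemma}

\begin{proof}
Let $F=f_\pi/f_p=1-w+w\sum_iu_i$. Then $F\ge1/2$ and $\mu^\pi-\mu^p=\nabla F/F$. Changing measure from $P_\pi$ to $P_p$ gives, for every $\lambda$,
\begin{equation}\label{eq:level}
\E_\pi\|\hmu_\lambda-\mu^\pi_\lambda\|^2
=\E_p\Big[\one_{\cH^c}\frac{\|\nabla F\|^2}{F}\Big]
\le2w^2\,\E_p\Big[\one_{\cH^c}\Big\|\sum_i\nabla u_i\Big\|^2\Big].
\end{equation}
We bound the integral of the right-hand side by the quadratic variation of a supermartingale. In the rest of the proof, $Y\sim P_p$ is independent of $\cC$, and $\E$ averages over both.

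\smallskip\noindent\emph{(i) A concave truncation.}
Fix a concave, nondecreasing $C^2$ function $\phi:[0,\infty)\to[0,2]$ that equals $v$ on $[0,1]$ and is constant on $[2,\infty)$. Put $V_i=\Lambda\,\phi(u_i/\Lambda)=\Lambda\phi(v_i)$. By \eqref{eq:lr}, both $\Lambda$ and $u_i$ are martingales along $Y$. It\^o's formula gives $\dd V_i=\langle\sigma_i,\dd W\rangle-\alpha_i\,\dd\lambda$, where
\begin{align*}
\sigma_i&=\phi'(v_i)\nabla u_i+\big(\phi(v_i)-v_i\phi'(v_i)\big)\nabla\Lambda,\\
\alpha_i&=-\tfrac12\,\Lambda\,\phi''(v_i)\,v_i^2\,\|x_i-\mu^g\|^2\ \ge0 .
\end{align*}
Because $\X$ is compact, each of $V_i,\sigma_i,\alpha_i,\nabla\Lambda$ is bounded by a deterministic multiple of $\Lambda$, and $\Lambda$ grows at most exponentially in $\|Y_\lambda\|$. All stochastic integrals below are therefore true martingales.

Let $V=\sum_iV_i$, $\sigma=\sum_i\sigma_i$ and $\alpha=\sum_i\alpha_i$, and write $V(\lambda)$ and $\Lambda(\lambda)$ for values at time $\lambda$. Note that $V(0)=\Lambda(0)=1$. Off $\cH$ we have $\sigma_i=\nabla u_i$ for every $i$. Thus \eqref{eq:level} yields
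\[
\E_\cC\,\esc^2\le2w^2S,\qquad S\coloneqq\E\int_0^2\|\sigma\|^2\,\dd\lambda<\infty .
\]
It remains to prove that $S\le36\chi$.

\smallskip\noindent\emph{(ii) Using the independence of the codewords.}
It\^o's formula for $V^2$ gives
\begin{equation}\label{eq:ito1}
S\le\E\,V(2)^2+2\,\E\int_0^2V\alpha\,\dd\lambda .
\end{equation}
At a fixed $(\lambda,y)$, the pairs $(V_i,\alpha_i)$ are independent and nonnegative. They satisfy $V_i\le2\Lambda$ and $\sum_i\E_\cC V_i\le\Lambda\sum_i\E_\cC v_i=\Lambda$. Separating the diagonal terms, we get
\[
\E_\cC[V\alpha]=\sum_i\E_\cC[V_i\alpha_i]+\sum_{i\ne i'}\E_\cC[V_i]\,\E_\cC[\alpha_{i'}]\le3\Lambda\,\E_\cC\,\alpha .
\]
In the same way, $\E_\cC V^2\le3\Lambda\,\E_\cC V$. Substituting into \eqref{eq:ito1} gives
\begin{equation}\label{eq:ito2}
S\le6\Big(\E[\Lambda(2)V(2)]+\E\int_0^2\Lambda\alpha\,\dd\lambda\Big).
\end{equation}

\smallskip\noindent\emph{(iii) Closing the inequality.}
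By It\^o's formula for the product $\Lambda V$, the expression in parentheses in \eqref{eq:ito2} equals $1+\E\int_0^2\langle\nabla\Lambda,\sigma\rangle\,\dd\lambda$. By It\^o's isometry,
\[
\E\int_0^2\|\nabla\Lambda\|^2\,\dd\lambda=\E\,\Lambda(2)^2-1=\chi^2(P_g\,\|\,P_p)\le\chi-1 .
\]
The Cauchy--Schwarz inequality now gives
\[
S\le6+6\sqrt{(\chi-1)S}\le6+\tfrac12S+18(\chi-1).
\]
Hence $S\le36\chi$.
\end{proof}

\paragraph{Step 4: Putting all pieces together.}
Honesty applies to $(\pi,\hmu)$ for every codebook. By Lemma~\ref{lem:energy} and the choice of $w$,
\[
\E_\cC\,\Hel^2(q_\pi,\pout)\le\eps^2+72\,\Gamma\chi w^2\le\frac w{16}+\frac w{16}=\frac w8 .
\]
On the other hand, $\Hel(q_\pi,\pout)\ge\big|\sqrt{q_\pi(\cH_1)}-\sqrt{\pout(\cH_1)}\big|$. The triangle inequality in $L^2$ over $\cC$, together with \eqref{eq:tau} and \eqref{eq:mass}, gives $\sqrt{w/2}-\sqrt\tau\le\sqrt{w/8}$. Therefore $\tau\ge w/8$, which means that
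\[
\E[N\one_\cE]+1\ge\frac{wJ}{32}\ge\frac{wK}{128}\ge\frac{c_0K}{\Gamma\chi}.
\]
Taking the infimum over $\cE$ proves Theorem~\ref{thm:main}. \qed

\section{Discussion}

We have shown that the intrinsic dimension governs the cost of diffusion sampling on every distribution, and that not knowing it costs an additive $\sqrt d$. This is consistent with the convergence theorem of \citet{huang}, where the number of steps is supplied by the user. Our lower bound shows that this one number carries information that the score network cannot provide cheaply. Data can provide it: by \eqref{eq:immse}, the integrated denoising loss of any network is at least $2k$, and this loss can be estimated on held-out samples. Our results thus give a reason to certify schedules from data, a direction studied by \citet{wainwright}.

Several questions remain open. Our bounds do not match when $\Gamma>(k+\sqrt d)^{1/2}$, and the barrier may disappear for extremely accurate scores. In total variation we have proved the barrier only at a point mass. We have considered the cost of one sample, and part of the cost of adaptation may be shared among many samples. Finally, for a set $\X$ other than a ball, we do not know whether optimizing Theorem~\ref{thm:main} over $g$ gives the optimal cost on every $p\in\cP(\X)$.

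\appendix

\section{Proofs of the remaining lower bounds}\label{app:lower}

We use two lemmas on the information density. Both are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:blur}
Let $32\le K\le\sqrt d/8$ and $s^2=4K/d$. Let $X\sim p$, let $\xi$ be independent of $X$ and uniform on $\{-s,s\}^d$, and let $g$ be the law of $X+\xi$. Then $(p,g)$ satisfies the two displayed hypotheses of Theorem~\ref{thm:main} with this $K$ and with $\chi=2$.
\end{lemma}

\begin{lemma}\label{lem:median}
If $k_p(x)\ge2$, then $\P\big(\imath_p(x,x+Z)\ge(k_p(x)-2)/3\big)\ge1/2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:every}}

(a) If $\sqrt d<256$, the claim is trivial for small $c$. Otherwise take $g$ from Lemma~\ref{lem:blur} with $K=\sqrt d/8$. Since $\|\xi\|=2\sqrt K\le R/2$, we have $g\in\cP(B_R)$. Now apply Theorem~\ref{thm:main}.

(b) We may assume $t\ge2$. Let $g$ be $p$ conditioned on $\{k_p(x)\ge t\}$. Then $f_g\le f_p/\beta$. Hence we may take $\chi=1/\beta$, and $\imath_g\ge\imath_p-\log(1/\beta)$. By Lemma~\ref{lem:median}, we may take $K=(t-2)/3-\log(1/\beta)$. Since $\beta\log(1/\beta)\le1$, Theorem~\ref{thm:main} gives $\cost(\A,p)\ge c_0\beta t/(3\Gamma)-2$.

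(c) By convexity of the KL divergence, $k_p(x)\le\frac12\E\|x-X\|^2\le R^2/2$ on the support of $p$. Let $\beta(t)=\P(k_p(X)\ge t)$, and let $m$ be the supremum of $t\beta(t)$ over those $t\ge0$ with $\beta(t)\ge R^{-2}$. Then
\[
k=\int_0^{R^2/2}\beta(t)\,\dd t\le1+\int_1^{R^2/2}\Big(\frac mt+R^{-2}\Big)\dd t\le2+2m\log R .
\]
Part (b) applies to each such $t>0$, so $\cost(\A,p)\ge cm/\Gamma-2$. The claim follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:support}}

The lower bound in Corollary~\ref{cor:main} follows from parts (a) and (c) of Theorem~\ref{thm:every}. For the upper bound, apply Theorem~\ref{thm:fast} with $\Gamma/(C\ell^7)$ in place of $\Gamma$, and note that $(k+\sqrt d)^{1/2}\le(k+\sqrt d)/\Gamma$. The runs outside $\cE$ add at most $4\eps^2\cdot O(\ell^8d)=O(\ell^8)$ to $\E N$.

For Corollary~\ref{cor:support}, write $h=\kcov(\X)$, which we may assume positive, and take $r^2=h/2$. Then $\log N^{\mathsf{cover}}(\X,r)\ge h/2$. So $\X$ contains $M=\lceil e^{h/32}\rceil$ points at pairwise distance at least $r$. Let $p=g$ be uniform on them, so that we may take $\chi=1$. For two distinct points $x,x'$ of this set,
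\[
\E\sqrt{(f_{x'}/f_x)(1,x+Z)}=e^{-\|x-x'\|^2/8}\le e^{-h/16}.
\]
Subadditivity of the square root gives
\[
\E\,e^{-\imath_g(x,x+Z)/2}\le M^{-1/2}\big(1+Me^{-h/16}\big)\le3e^{-h/64}.
\]
By Markov's inequality, $\imath_g<h/32-4$ with probability at most $3e^{-2}<1/2$. Apply Theorem~\ref{thm:main} with $K=h/32-4$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

Use the construction of Section~\ref{sec:analysis} with $p=\delta_0$, with $g$ from Lemma~\ref{lem:blur}, and with $w=1/2$. Lower the threshold in the definition of $\cH$ from $1$ to $\theta=\zeta^2/64$. The target $\pi$ has at most $2^{J+1}\le e^K$ atoms, all in $B_{2\sqrt K}$. The bound \eqref{eq:hit} becomes $2/(J\theta)$, and \eqref{eq:mass} gives $\E_\cC\,q_\pi(\cH_1)\ge1/4$.

Here $f_p=1$ and $\nabla u_i=u_ix_i$. Write $G_{ii'}=\langle x_i,x_{i'}\rangle$, so that $\E_p[u_iu_{i'}]=b_ib_{i'}e^{\lambda G_{ii'}}$. By \eqref{eq:level}, for every $\lambda\le2$,
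\[
\E_\pi\|\hmu_\lambda-\mu^\pi_\lambda\|^2
\le\frac12\,\E_p\Big\|\sum_iu_i\one\{v_i\le\theta\}\,x_i\Big\|^2
\le2K\sum_i\E_p\big[u_i^2\one\{v_i\le\theta\}\big]+\frac\Xi2,
\]
where $\Xi=\sum_{i\ne i'}b_ib_{i'}e^{2G_{ii'}}(G_{ii'})_+$ does not depend on $\lambda$.

By symmetry under sign changes of the coordinates, the $i$th diagonal term does not depend on $x_i$. It therefore equals its average over $x_i\sim g$. The numbers $a_j=f_x/(J2^jf_g)$ are geometric in $j$, so those that are at most $\theta$ sum to at most $2\theta$. Hence
\[
\sum_i\E_p\big[u_i^2\one\{v_i\le\theta\}\big]
=\E_p\Big[\Lambda^2\int\frac{f_x}{Jf_g}\sum_{j=1}^Ja_j\one\{a_j\le\theta\}\,g(\dd x)\Big]
\le\frac{2\theta}J\,\E_p\Lambda^2\le\frac{4\theta}J .
\]
Thus the error is at most $32\theta+\Xi/2=(\zeta^2+\Xi)/2$ at all levels simultaneously.

For $i\ne i'$ we have $\E G_{ii'}^2=16K^2/d$ and $\E e^{4G_{ii'}}\le e^{128K^2/d}$. By Cauchy--Schwarz, $\E_\cC\,\Xi\le8K/\sqrt d\le\zeta^2/10$. So with probability at least $9/10$ over $\cC$, the pair $(\pi,\hmu)$ meets the hypothesis of the theorem. It follows that $\E_\cC\,\TV(q_\pi,\pout)\le1/5$, and hence $\E_\cC\,\pout(\cH_1)\ge1/20$. The coupling of Step~1 gives $2(\E N+1)/(J\theta)\ge1/20$, which is the claim. \qed

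\section{Proofs of the upper bounds}\label{app:upper}

Both samplers use the stages and the certification of Section~\ref{sec:alg}. The \emph{transcript} consists of $y_0,\dots,y_L$ and the variables in \eqref{eq:cert} at each stage. Let $Q$ be its law under the sampler. Let $P$ be its law when $y_j=Y_{\lambda_j}$ for all $j$, with certification performed in the same way. Under $P$, given the transcript through the $j$th certification, the law of $X$ and of $(Y_s)_{s\ge\lambda_j}$ depends only on $y_j$. We abbreviate $\mu_s=\mu^p_s(Y_s)$ and record three facts.

First, by convexity, the initial laws satisfy
\begin{equation}\label{eq:init}
\KL\big(\mathrm{Law}(Y_{\lambda_0})\,\|\,\N(0,\lambda_0I_d)\big)\le\lambda_0R^2/2\le\eps^2/4 .
\end{equation}
Second, the intervals $(\lambda_j/4,\lambda_j/2)$ are disjoint. By Lemma~\ref{lem:cert}, orthogonality and \eqref{eq:immse}, the certificates $\hk_j$ satisfy
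\begin{equation}\label{eq:sumk}
\E_P\sum_{j<L}\hk_j\le6(2k+\esc^2)+4L\sqrt d .
\end{equation}
The bounds on $N$ in both theorems are vacuous when $\esc\ge1$. In proving them we may therefore replace the right-hand side of \eqref{eq:sumk} by $O(k+L\sqrt d)$.

Third, let $\cE=\{\dd Q\le4\,\dd P\}$. Outside $\cE$ we have $(\sqrt{\dd Q}-\sqrt{\dd P})^2\ge\dd Q/4$. So every nonnegative function $\overline N$ of the transcript satisfies
\begin{equation}\label{eq:trim}
Q(\cE)\ge1-4\Hel^2(P,Q),\qquad\E_Q[\overline N\one_\cE]\le4\,\E_P\overline N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ddpm}}

Consider stage $j$ under $P$, and put $\lambda=\lambda_j$ and $h=\lambda/n$. Let $\E'$ denote expectation given $U$ and the transcript through certification.

The denoising operation solves an SDE with a bounded, piecewise constant drift $a_s$. This drift equals $\hx$ on $[s_0,s_1)$ and $\hmu_{s_i}(Y_{s_i})$ on $[s_i,s_{i+1})$ for $i\ge1$. By Girsanov's theorem and data processing, the conditional KL divergence of $y_{j+1}$ is at most $\frac12\int_\lambda^{2\lambda}\E'\|\mu_s-a_s\|^2\dd s$. Each step has length at most $h$, and $\mu_s$ is a martingale. So this divergence is at most
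\[
\frac h2\Big(\E'\|\mu_{s_1}-\hx\|^2+\sum_{i=1}^n\E'\|\mu_{s_{i+1}}-\mu_{s_i}\|^2\Big)
+\frac h2\sum_{i=1}^n\E'\|\hmu_{s_i}-\mu_{s_i}\|^2 .
\]
The expression in parentheses telescopes to $\E'\|\mu_{2\lambda}-\hx\|^2\le\E'\|X-\hx\|^2$. By Lemma~\ref{lem:cert} and the choice of $n$, the first term has expectation at most $\eps^2/(2L)$. Averaging the second term over $U$, and then over the past, gives exactly $\frac12\int_\lambda^{2\lambda}\E_p\|\hmu_s-\mu_s\|^2\dd s$.

The chain rule and \eqref{eq:init} now give $\KL(P\,\|\,Q)\le\eps^2+\esc^2/2$, which implies the first claim. The number of queries is at most $2L+84L\eps^{-2}\sum_j\hk_j$. The second claim follows from \eqref{eq:sumk} and \eqref{eq:trim}. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

We first state the result that we cite. It is Theorem~1.1 of \citet{ccclwz}, applied to $X/\bar r$ with their parameters $\delta=\bar r^{-2}$ and $\eta=1/\Gamma$, and with a supplied upper bound on their $\mathsf d_\star$.

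\begin{theorem}[\citealp{ccclwz}]\label{thm:cited}
Let $\bar r\ge2$, $a\in(0,1)$, $\Gamma\ge1$ and $K\in[1,n]$. Put $\ell_1=C\log(2n\bar r^2\Gamma/a)$. There is a sampler on $\R^n$ with the following property. If $\pi\in\cP(B_{\bar r})$ and $\min\{n,\kcov(\mathrm{supp}\,\pi)\}\le K$, then it makes at most $(\sqrt K+K/\Gamma)\ell_1^6$ queries, and
\[
\Hel(q_\pi,\pout)\le a+\sqrt\Gamma\,\ell_1^3\,\eps_{\sup},\qquad
\eps_{\sup}^2\coloneqq\sup_{0<u\le1}u\,\E_\pi\|\hmu_u-\mu^\pi_u\|^2 .
\]
\end{theorem}

We will apply this theorem to a random posterior distribution. The expectation of a supremum over noise levels is not controlled by $\esc$, so we need a version with an integrated error. It is proved in Appendix~\ref{app:avg}.

\begin{lemma}\label{lem:avg}
Let $r,K,\Gamma\ge1$ and $a\in(0,1/2]$. Put $\ell_0=\log(2dr\Gamma/a)$ and $K'=\min\{K,d\}$. There is a sampler that always makes $O(\ell_0^7(\sqrt{K'}+K'/\Gamma))$ queries and has the following property. For every $\nu\in\cP(B_r)$ with $\kcov(\mathrm{supp}\,\nu)\le K$ and every oracle,
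\[
\Hel^2(q_\nu,\pout)\lesssim a^2+\Gamma\ell_0^6\,\esc^2 .
\]
\end{lemma}

\paragraph{Step 1: The sampler.}
Take $r=2R$, $a=c\eps/L$ and $t=40\log(\Gamma\ell_0^6/a^2)$. Then $L$, $\ell_0$ and $t$ are all $O(\ell)$. At stage $j$, after certification, let $\nu$ be the conditional law of $\sqrt\lambda(X-\hx)$ given $Y_\lambda=y$. It is supported on $B_{2R}$. Under $P$, the next iterate has the form
\begin{equation}\label{eq:next}
y_{j+1}=y+\lambda\hx+\sqrt\lambda\,z,\qquad z\sim q_\nu .
\end{equation}
For $0<u\le2$, Bayes' rule gives
\[
\mu^\nu_u(z)=\sqrt\lambda\,\Big(\mu^p_{\lambda(1+u)}\big(y+\lambda u\hx+\sqrt\lambda\,z\big)-\hx\Big),
\]
where $\lambda(1+u)\le3/2$. Replacing $\mu^p$ by $\hmu$ in this formula defines an oracle for $\nu$. Its squared error is
\[
e_j^2=\int_\lambda^{3\lambda}\E_p\big[\|\hmu_s-\mu_s\|^2\,\big|\,Y_\lambda=y\big]\dd s,
\qquad\text{so that}\qquad
\sum_j\E_P\,e_j^2\le2\esc^2 .
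\]
The sampler runs Lemma~\ref{lem:avg} with this oracle and $K_j=2t\hk_j$, and inserts the output into \eqref{eq:next}.

\paragraph{Step 2: Accuracy.}
Let $m_j=\nu(\{x:\|x\|^2>K_j\})$. By Lemma~\ref{lem:cert}, $\E_P\,m_j\le a^2/(\Gamma\ell_0^6)$.

Suppose that $m_j\le1/2$, and let $\nu'$ be $\nu$ conditioned on $B_{\sqrt{K_j}}$. Then $\kcov(\mathrm{supp}\,\nu')\le K_j$ and $P_{\nu'}\le P_\nu/(1-m_j)$. By \eqref{eq:lr}, the squared error of our oracle for the target $\nu'$ is at most
\[
4e_j^2+4\,\KL(P_{\nu'}\,\|\,P_\nu)\le4e_j^2+8m_j .
\]
Also $\Hel^2(q_\nu,q_{\nu'})\le2m_j$. So the Hellinger distance $h_j$ between the two conditional laws of $y_{j+1}$ satisfies
\[
h_j^2\lesssim a^2+\Gamma\ell_0^6(e_j^2+m_j).
\]
This bound is trivial when $m_j>1/2$, so it always holds.

Interpolate between $Q$ and $P$ by the laws that follow $P$ up to $y_j$ and follow the sampler afterwards. The triangle inequality and \eqref{eq:init} give $\Hel(P,Q)\le\eps/2+\sum_j(\E_Ph_j^2)^{1/2}$. For small $c$, it follows that
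\[
\Hel^2(P,Q)\le\frac{\eps^2}2+2L\sum_j\E_Ph_j^2\le\eps^2+C\ell^7\Gamma\esc^2 .
\]
This proves honesty.

\paragraph{Step 3: Cost.}
Each stage makes $O(\ell^7d)$ queries. The total is also at most $\overline N=C\ell^7\sum_j(\sqrt{K_j}+K_j/\Gamma)$. By \eqref{eq:sumk}, $\E_P\sum_jK_j\lesssim\ell^2(k+\sqrt d)$. By Cauchy--Schwarz, $\E_P\sum_j\sqrt{K_j}\lesssim\ell^{3/2}(k+\sqrt d)^{1/2}$. Now apply \eqref{eq:trim}. \qed

\section{Proofs of the auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Given $\lambda'$, the triple $(X,y',y)$ has the law of $(X,Y_{\lambda'},Y_\lambda)$. So, given $(X,\lambda',y')$, the variable $T$ is noncentral chi-square with $d$ degrees of freedom and noncentrality
\[
\rho=(\lambda-\lambda')\|X-\hx\|^2\ge\tfrac12\lambda\|X-\hx\|^2 .
\]
Its mean is $d+\rho$ and its variance is $2d+4\rho$. Under this conditioning, for $a\ge0$,
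\[
\log\E e^{-aT}=-\frac d2\log(1+2a)-\frac{a\rho}{1+2a}\le-a(d+\rho)+a^2(d+2\rho).
\]
Hence $\P(T-d\le\rho/2)\le\exp\big(-\rho^2/(16(d+2\rho))\big)$.

If $\rho>t\hk$ with $t\ge2$, then $T-d<\rho/2$ and $\rho>t\sqrt d$. For such $\rho$,
\[
\frac{\rho^2}{16(d+2\rho)}\ge\frac{t^2}{16(1+2t)}\ge\frac t{40}.
\]
Thus $\P(\rho>t\hk)\le e^{-t/40}$, and integrating gives $\E[\rho/\hk]\le42$. This proves the first two claims.

For the third, $\E\hk\le\E\rho+\E\sqrt{2d+4\rho}+\sqrt d\le2\E\rho+4\sqrt d$. Since $\lambda-\lambda'\le3\lambda/4$ and $\lambda'$ has density $4/\lambda$, we have $\E\rho\le3\int_{\lambda/4}^{\lambda/2}\E_p\|X-\hmu_s\|^2\dd s$. \qed

\subsection{Proof of Lemma~\ref{lem:blur}}

Let $\nu$ be the law of $\xi$, and let $\xi'$ be an independent copy. The classical second moment computation \citep{ingster} gives
\[
1+\chi^2(P_\nu\,\|\,P_{\delta_0})=\E\,e^{2\langle\xi,\xi'\rangle}=\cosh(2s^2)^d\le e^{32K^2/d}<2 .
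\]
Adding the independent drift $\lambda X$ maps $(P_\nu,P_{\delta_0})$ to $(P_g,P_p)$. By data processing, we may take $\chi=2$.

Let $\varphi$ be the standard Gaussian density and $Y=X+\xi+Z$, and identify $q_\nu$ and $q_g$ with their densities. Since $\|\xi\|^2=4K$,
\[
\imath_g(X+\xi,Y)=\log\frac{\varphi(Z)}{q_g(Y)}
=2K+\langle\xi,Z\rangle-\log\frac{q_\nu(\xi+Z)}{\varphi(\xi+Z)}-\log\frac{q_g(Y)}{q_\nu(Y-X)} .
\]
The Gaussian term is below $-K/2$ with probability at most $e^{-K/32}$. The last two ratios have expectations at most $2$ and $1$, respectively. So their logarithms exceed $K/4$ with probabilities at most $2e^{-K/4}$ and $e^{-K/4}$. For $K\ge32$, these three probabilities sum to less than $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:median}}

The function $z\mapsto\imath_p(x,x+z)$ is concave, because $\log f_p$ is convex in $y$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $G(t)=\P(\imath_p(x,x+Z)\ge t)$ is log-concave in $t$. Since $\E\,e^{-\imath_p(x,x+Z)}=1$, we have $G(-\log4)\ge3/4$.

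Let $m=(k_p(x)-2)/3\ge0$, and suppose that $G(m)<1/2$. Log-concavity gives $G(m+u(m+\log4))\le\frac12(2/3)^u$ for all $u\ge0$. Then
\[
k_p(x)=\E\,\imath_p(x,x+Z)\le m+\int_m^\infty G(t)\,\dd t\le m+\frac{m+\log4}{2\log(3/2)}<3m+2,
\]
which is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

We apply Theorem~\ref{thm:cited} to a mixture of many well-separated, rescaled copies of $\nu$. One noise level for the mixture then corresponds to an average of noise levels for $\nu$.

\paragraph{Step 1: The mixture.}
Let $A=2dr\Gamma/a$, $M=\lceil A^6\rceil$ and $\gamma=2^{1/M}$. Let $X\sim\nu$, and let $I$ be independent of $X$ and uniform on $\{0,\dots,M-1\}$. Let $\pi$ be the law of
\[
\widetilde X=(\gamma^{I/2}X,\;M^4I)\in\R^{d+1}.
\]
Then $\|\widetilde X\|\le2M^5$ and $\kcov(\mathrm{supp}\,\pi)\le2K+\log M$. So Theorem~\ref{thm:cited} applies with $\ell_1=O(\ell_0)$ and dimension bound $\min\{d+1,2K+\log M\}=O(\ell_0K')$. This gives the stated number of queries, which we enforce on all inputs by stopping when it is reached.

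\paragraph{Step 2: An oracle for the mixture.}
Project $\hmu$ onto $B_r$, and put $D_v(z)=\mu^\nu_v(vz)$ and $\widehat D_v(z)=\hmu_v(vz)$. Let $\nu_v=\nu*\N(0,I_d/v)$ and $e(v)=\E_{z\sim\nu_v}\|\widehat D_v(z)-D_v(z)\|^2$. Then $\int_0^2e(v)\,\dd v\le\esc^2$.

Draw $U$ uniformly from $[0,1]$ once, and let $[u]$ be the largest point of the grid $\{\gamma^{n+U}:n\in\mathbb Z\}$ that is at most $u$. Write an observation at level $u\le1$ as $(z,z')=\widetilde X+u^{-1/2}Z$, with $z'\in\R$. Let $\widehat I$ be the index nearest to $z'/M^4$. We estimate the posterior mean of $\widetilde X$ by
\[
\begin{cases}
\big(0,\;M^4\,\E[I\mid z']\big)&\text{if }u\le M^{-6},\\[2pt]
\big(\gamma^{\widehat I/2}\,\widehat D_{\gamma^{\widehat I}[u]}(\gamma^{-\widehat I/2}z),\;M^4\widehat I\,\big)&\text{if }M^{-6}<u\le1.
\end{cases}
\]
Each answer uses at most one query to $\hmu$. To bound $\eps_{\sup}^2$, we bound $u$ times the mean squared error in each case.

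\smallskip\noindent\emph{(i) The case $u\le M^{-6}$.}
The first $d$ coordinates contribute at most $2ur^2$. We have $\MI(I;z\mid z')\le\MI(I;z)\le ur^2$. By Pinsker's inequality, the last coordinate contributes at most $u\cdot M^{10}\cdot ur^2\le r^2M^{-2}$. The total is $O(A^{-4})$.

\smallskip\noindent\emph{(ii) The case $u>M^{-6}$.}
By Jensen's inequality, it suffices to compare our answer with
\[
\E[\widetilde X\mid z,z',I]=\big(\gamma^{I/2}D_{\gamma^Iu}(\gamma^{-I/2}z),\;M^4I\big).
\]
The event $\widehat I\ne I$ has probability at most $2e^{-M^2/8}$ and contributes $O(M^{10}e^{-M^2/8})=O(A^{-4})$. With $v_i=\gamma^iu$ and $v_i'=\gamma^i[u]$, the remaining contribution is at most
\[
\frac2M\sum_{i<M}v_i\Big(\E_{\nu_{v_i}}\|\widehat D_{v_i'}-D_{v_i'}\|^2+\E_{\nu_{v_i}}\|D_{v_i'}-D_{v_i}\|^2\Big).
\]
Since $v_i'\le v_i\le\gamma v_i'$, the densities satisfy $\nu_{v_i}\le\gamma^{d/2}\nu_{v_i'}\le2\nu_{v_i'}$. So the first expectation is at most $2e(v_i')$.

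For the second, $\partial_vD_v(z)$ is the posterior covariance of $X$ with $\langle z,X\rangle-\|X\|^2/2$, and hence has norm at most $r^2(\|z\|+r)$. Also $v_i-v_i'\le v_i/M$, $v_i\le2$, and $\E_{\nu_{v_i}}\|z\|^2\le r^2+d/v_i$. Thus the second expectation contributes $O(r^4(r^2+d)/M^2)=O(A^{-4})$.

\smallskip
Combining the two cases gives
\[
\eps_{\sup}^2\le\frac8M\sum_{n:\,\gamma^{n+U}\le2}\gamma^{n+U}e(\gamma^{n+U})+O(A^{-4}).
\]
Averaging over $U$, we obtain
\[
\E_U\,\eps_{\sup}^2\le\frac{8}{M\log\gamma}\int_0^2e(v)\,\dd v+O(A^{-4})\le12\,\esc^2+O(A^{-4}).
\]

\paragraph{Step 3: Extracting a sample.}
Given the output $(z,z')$ of Theorem~\ref{thm:cited}, return $\gamma^{-\widehat I/2}z+\sqrt{1-\gamma^{-\widehat I}}\,Z'$, where $Z'\sim\N(0,I_d)$ is fresh. If $(z,z')$ has law $q_\pi$ and $\widehat I$ is replaced by $I$, this vector has law exactly $q_\nu$. The replacement matters with probability at most $2e^{-M^8/8}$. By data processing and convexity of $\Hel^2$,
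\[
\Hel^2(q_\nu,\pout)\lesssim a^2+\Gamma\ell_0^6\big(\esc^2+A^{-4}\big).
\]
Finally, $\Gamma\ell_0^6A^{-4}\lesssim A^{-2}\le a^2$. \qed

\end{document}
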